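\documentclass[conference,a4paper]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Short Proof of Threshold Saturation for Spatially Coupled Turbo-like Codes over the Binary Erasure Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short proof of the threshold saturation theorem of Moloudi, Lentmaier and Graell i Amat: below the potential threshold, and for large enough coupling memory, zero is the only fixed point of a terminated spatially coupled scalar recursion.
The proof takes the running maximum of a fixed point and compares two Riemann sums.
It uses no auxiliary recursion, coupled potential, Taylor expansion or continuum limit.
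The update functions only need to be nondecreasing with values in $[0,1]$, and any memory $m$ with $m+1>1/\Delta E$ suffices, where $\Delta E$ is the energy gap of the uncoupled system.
The theorem applies to the scalar density evolution recursions that these authors derived for parallel concatenated, serially concatenated and braided convolutional codes over the binary erasure channel.
\end{abstract}

\section{Introduction}

Spatial coupling can raise the belief propagation (BP) threshold of a code ensemble well above that of the uncoupled ensemble.
This effect, called threshold saturation, was first proved for regular low-density parity-check codes over the binary erasure channel (BEC) \cite{KRU11}.
Moloudi, Lentmaier and Graell i Amat \cite{MLG15,MLG17} established it for spatially coupled (SC) parallel concatenated codes (PCCs), serially concatenated codes (SCCs) and braided convolutional codes (BCCs).
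For ensembles with identical component encoders, and a symmetrized trellis in the case of BCCs, they reduced density evolution (DE) to a scalar recursion.
Their main theorem \cite[Th.~1]{MLG15} states that, below the potential threshold and for large coupling memory, the coupled recursion has no nonzero fixed point.

For the proof they refer to Yedla \emph{et al.} \cite{Yedla12} (see also \cite{Yedla14}), whose argument has become the standard one.
It introduces a one-sided recursion, which is shown to dominate the original one and to converge to a monotone fixed point.
It then defines a potential for the whole chain, computes its change under a shift, and compares the result with a second-order Taylor expansion by means of a bound on the Hessian.
For turbo-like codes, one must also verify that the transfer functions of the component decoders are smooth.

Other proofs pass through a spatially continuous system.
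Donoho \emph{et al.} \cite{DJM13} used a shift argument of this kind for compressed sensing.
Kudekar \emph{et al.} \cite{KRU15} integrated fixed points along the spatial axis and constructed traveling waves.
Their theory is much longer, but it gives more information and already covers update functions that are merely nondecreasing.
Recently, in a study of multidimensional coupling, Kasai \cite[Lemma~3.1]{Kasai26} gave a short identity for the potential difference between the two ends of a monotone profile on the real line, for continuously differentiable updates.
There, the monotone profile is produced by an auxiliary capped iteration, and the discrete system is recovered by an approximation argument.

In this paper, we prove the theorem of \cite{MLG15} directly on the discrete, terminated chain, for nondecreasing update functions with values in $[0,1]$.
We show that the single system potential at the largest entry of any fixed point is at most $1/(m+1)$, where $m$ is the coupling memory, and the theorem follows at once.
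The potential, the energy gap and the bound $1/(m+1)$ on the increments of an averaged profile are taken from \cite{Yedla12}.
Weighting the fixed point equation by spatial increments is the idea behind \cite{Yedla12,DJM13,KRU15,Kasai26}, and our inequality can be seen as a discrete counterpart of the identities in \cite{KRU15,Kasai26}.
Our contribution consists of two shortcuts.
First, the running maximum of the fixed point can serve as the monotone profile, so no auxiliary recursion has to be analyzed.
Second, the two sides of the weighted equation are Riemann sums of monotone functions, so no derivative or limit is needed.
No result from the works above is used in the proof.

As in \cite[Th.~1]{MLG15}, saturation refers to the potential threshold.
The relation of this threshold to that of maximum a-posteriori (MAP) decoding is a separate question, which we do not treat.

\section{Density Evolution and Scalar Monotone System}\label{SecDE}

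In this section, we define the class of recursions that we consider.
We then recall the uncoupled DE equations of \cite{MLG15} and check that they belong to it.

\begin{definition}\label{DefSystem}
A \emph{scalar monotone system} $(f,g)$ is a recursion
\begin{equation}\label{eq:single}
x^{(i+1)}=f\big(g(x^{(i)});\eps\big),
\end{equation}
in which $f:[0,1]^2\to[0,1]$ and $g:[0,1]\to[0,1]$ are nondecreasing in each argument.
\end{definition}

The scalar admissible systems of \cite{MLG15,Yedla12} are the special case in which $f$ and $g$ are increasing, have continuous second derivatives, and satisfy $f(0;\eps)=f(x;0)=g(0)=0$.

The component encoders below are systematic convolutional encoders.
Suppose that a trellis section carries $n$ code bits, and that bits are erased independently, the $r$th bit of each section with probability $p_r$.
The \emph{transfer function} $f_l(p_1,\dots,p_n)$ is the probability that the extrinsic BCJR estimate of the $l$th bit of a section is an erasure, in the limit where the section is far from both ends of a terminated trellis.
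For rate $1/2$, we write $f_{\mathrm{s}}$ and $f_{\mathrm{p}}$ for the transfer functions of the systematic and the parity bit.

\begin{lemma}\label{LemMono}
A transfer function is nondecreasing in each of its arguments.
\end{lemma}
\begin{IEEEproof}
The BCJR decoder is a bitwise MAP decoder of a linear code.
Hence, the extrinsic estimate of a bit is an erasure exactly when some codeword has a one in this bit and all its other ones in erased positions.
This remains true if further bits are erased.
Attach independent uniform variables on $[0,1]$ to the bits, and erase a bit when its variable is below its erasure probability.
Raising any $p_r$ can then only enlarge the erased set.
This proves the claim for a finite trellis, and therefore in the limit.
\end{IEEEproof}

\subsection{Parallel Concatenated Codes}
In a PCC, two identical rate-$1/2$ encoders encode differently ordered copies of the information sequence.
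Let $\eps$ be the erasure probability of the BEC and $x$ the extrinsic erasure probability of an information bit.
Each decoder sees its systematic bits erased with probability $\eps x$ and its parity bits with probability $\eps$.
Thus, DE is \eqref{eq:single} with
\begin{equation}\label{eq:PCC}
f(y;\eps)=f_{\mathrm{s}}(\eps y,\eps),\qquad g(x)=x.
\end{equation}

\subsection{Serially Concatenated Codes}
In an SCC, all code bits of an outer rate-$1/2$ encoder (O) are reordered and fed to an inner rate-$1/2$ encoder (I).
If $x$ is the erasure probability at the input of the outer decoder, DE is \eqref{eq:single} with
\begin{equation}\label{eq:SCC}
\begin{split}
f(y;\eps)&=\eps\, f_{\mathrm{I,s}}(\eps y,\eps),\\
g(x)&=\tfrac12\big(f_{\mathrm{O,s}}(x,x)+f_{\mathrm{O,p}}(x,x)\big).
\end{split}
\end{equation}
The two encoders are identical in \cite{MLG15}, but we do not need this.

\subsection{Braided Convolutional Codes}
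In a BCC, each of two rate-$2/3$ encoders takes as inputs the information sequence and the parity sequence of the other.
As in \cite{MLG15}, let the encoders be identical and let the order of the three bits on a trellis branch change periodically.
For equal input erasure probabilities, all three sequences then have the transfer function $f_{\mathrm{ave}}=(f_1+f_2+f_3)/3$, and DE is \eqref{eq:single} with
\begin{equation}\label{eq:BCC}
f(y;\eps)=f_{\mathrm{ave}}(\eps y,\eps y,\eps y),\qquad g(x)=x.
\end{equation}

By Lemma~\ref{LemMono}, each of \eqref{eq:PCC}--\eqref{eq:BCC} is a scalar monotone system.

\section{Single System Potential}\label{SecPot}

Monotone functions are integrable, so the definitions of \cite{Yedla12,MLG15} carry over to scalar monotone systems.

\begin{definition}
The \emph{potential function} of $(f,g)$ is
\begin{equation}\label{eq:U}
U(x;\eps)=xg(x)-G(x)-F(g(x);\eps),
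\end{equation}
with $G(x)=\int_0^x g(\xi)\,d\xi$ and $F(y;\eps)=\int_0^y f(\xi;\eps)\,d\xi$.
\end{definition}

\begin{definition}\label{DefThr}
Let $u(\eps)$ be the supremum of all $\tilde x\in[0,1]$ such that $f(g(x);\eps)<x$ for every $x\in(0,\tilde x)$.
The \emph{energy gap} and the \emph{potential threshold} are
\begin{align*}
\Delta E(\eps)&=\inf_{x\in[u(\eps),1]}U(x;\eps),\\
\eps^*&=\sup\big\{\eps\in[0,1] \,\big|\, u(\eps)>0,\ \Delta E(\eps)>0\big\},
\end{align*}
where $\eps^*=0$ if the set is empty.
\end{definition}

For an admissible system the infimum is a minimum, as in \cite{MLG15}.
There, $u(\eps)$ is introduced only above the BP threshold; allowing all $\eps$ cannot make $\eps^*$ smaller.

\begin{proposition}\label{Prop}
For a scalar monotone system, the following hold.
\begin{itemize}
\item[(a)] If $0<x\le f(g(x);\eps)$, then $U(x;\eps)\ge\Delta E(\eps)$.
\item[(b)] If $\eps<\eps^*$, then $\Delta E(\eps)>0$.
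\end{itemize}
\end{proposition}
\begin{IEEEproof}
In (a), the definition of $u(\eps)$ gives $x\ge u(\eps)$.
For (b), choose $\eps'>\eps$ with $\Delta E(\eps')>0$.
From $f(\cdot\,;\eps)\le f(\cdot\,;\eps')$ we get $u(\eps)\ge u(\eps')$ and $U(\cdot\,;\eps)\ge U(\cdot\,;\eps')$, so that $\Delta E(\eps)\ge\Delta E(\eps')$.
\end{IEEEproof}

\begin{example}
For a PCC, \eqref{eq:PCC} gives
\[
U(x;\eps)=\frac{x^2}{2}-\int_0^x f_{\mathrm{s}}(\eps\xi,\eps)\,d\xi .
\]
For component encoders with octal generator $(1,5/7)$, the numerical values reported in \cite{MLG15} are $0.6428$ for the BP threshold and $0.6554$ for $\eps^*$.
\end{example}

\section{Coupled System and Threshold Saturation}\label{SecSC}

The coupled system of length $L$ and memory $m$ is
\begin{equation}\label{eq:SC}
x_t^{(i+1)}=\frac{1}{w}\sum_{k=0}^{m}f\Big(\frac{1}{w}\sum_{j=0}^{m}g\big(x_{t+k-j}^{(i)}\big);\eps\Big)
\end{equation}
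for $t=1,\dots,L$, where $w=m+1$.
Replacing $(j,k)$ by $(m-j,m-k)$ gives the indexing used in \cite[Th.~1]{MLG15}.
The chain is terminated, i.e., $x_t^{(i)}=0$ for all other $t\in\mathbb{Z}$.
Termination is implicit in \cite{MLG15} and cannot be omitted, since otherwise every fixed point of \eqref{eq:single} would give a constant fixed point of \eqref{eq:SC}.

Every fixed point of the terminated chain has finitely many nonzero entries and satisfies
\begin{equation}\label{eq:sub}
x_t\le\frac{1}{w}\sum_{k=0}^{m}f\Big(\frac{1}{w}\sum_{j=0}^{m}g(x_{t+k-j});\eps\Big),\quad t\in\mathbb{Z}.
\end{equation}
The same holds for the termination used in \cite{Yedla12}, which sets the channel parameter to zero outside a finite interval.

\begin{theorem}\label{Thm}
Consider a scalar monotone system, and let $\eps<\eps^*$ and $m+1>1/\Delta E(\eps)$.
Then every sequence in $[0,1]$ that has finitely many nonzero entries and satisfies \eqref{eq:sub} is zero.
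In particular, for every $L$, zero is the only fixed point of the terminated recursion \eqref{eq:SC}.
\end{theorem}

\begin{IEEEproof}
We drop $\eps$ from the notation.
Let $(x_t)$ be such a sequence and $M$ its largest entry.
Define
\begin{gather*}
z_t=\max_{s\le t}x_s,\qquad d_t=g(z_t)-g(z_{t-1}),\\
y_t=\frac1w\sum_{j=0}^m g(z_{t-j}).
\end{gather*}
The running maximum $z_t$ rises from $0$ to $M$, and $y_t$ rises from $g(0)$ to $g(M)$.
Both change only finitely often, so all sums below are finite.
The $d_t$ are nonnegative and add up to at most one, hence
\begin{equation}\label{eq:mesh}
0\le y_t-y_{t-1}=\frac1w\sum_{k=0}^m d_{t-k}\le\frac1w .
\end{equation}

If $d_t>0$, a new maximum is reached at $t$, so $z_t=x_t$.
Since $x_s\le z_s$ for all $s$, \eqref{eq:sub} then gives $z_t\le\frac1w\sum_{k=0}^m f(y_{t+k})$.
Multiplying by $d_t$, summing over $t$ and using the equality in \eqref{eq:mesh}, we obtain
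\begin{align}
\sum_t z_td_t&\le\sum_t\frac{d_t}{w}\sum_{k=0}^m f(y_{t+k})\nonumber\\
&=\sum_t f(y_t)(y_t-y_{t-1}).\label{eq:key}
\end{align}

We now compare both sides with integrals.
Let $H(x)=xg(x)-G(x)$.
As $G(z_t)-G(z_{t-1})\ge g(z_{t-1})(z_t-z_{t-1})$,
\[
z_td_t\ge H(z_t)-H(z_{t-1}).
\]
As $F(y_t)-F(y_{t-1})\ge f(y_{t-1})(y_t-y_{t-1})$, \eqref{eq:mesh} gives
\[
f(y_t)(y_t-y_{t-1})\le F(y_t)-F(y_{t-1})+\frac{f(y_t)-f(y_{t-1})}{w}.
\]
Both bounds telescope.
Since $H(0)=0$, $F\ge0$ and $0\le f\le 1$, \eqref{eq:key} yields $H(M)\le F(g(M))+1/w$, that is,
\begin{equation}\label{eq:peak}
U(M)\le\frac1w<\Delta E .
\end{equation}
On the other hand, \eqref{eq:sub} implies $M\le f(g(M))$.
By Proposition~\ref{Prop}(a), this is compatible with \eqref{eq:peak} only if $M=0$.

Zero itself is a fixed point: $U(0)\le0<\Delta E$ gives $u>0$, so $f(g(0))\le f(g(x))<x$ for all small $x>0$, and $f(g(0))=0$.
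\end{IEEEproof}

By Proposition~\ref{Prop}(b), the condition on $m$ holds for all large $m$, so Theorem~\ref{Thm} contains \cite[Th.~1]{MLG15}.
The corresponding condition in \cite{Yedla12} is $m+1>K_{f,g}/\Delta E(\eps)$, where $K_{f,g}$ depends on the suprema of $|f'|$, $|g'|$ and $|g''|$.
A particular code may need a far smaller memory than either bound suggests.
For the class of all monotone systems, however, our condition cannot be relaxed.

\begin{example}
Fix $m$.
For all $\eps$, let $f(y;\eps)=1$ if $y\ge1/(m+1)$, let $g(1)=1$, and let both functions be zero elsewhere.
Then $u(\eps)=1$, $\Delta E(\eps)=U(1;\eps)=1/(m+1)$ and $\eps^*=1$.
The sequence $x_1=\dots=x_L=1$ is a fixed point of \eqref{eq:SC}, because every inner sum contains the term $g(x_t)=1$.
Thus, the conclusion of Theorem~\ref{Thm} can fail when $m+1=1/\Delta E(\eps)$.
\end{example}

We now apply the theorem to the three coupled ensembles, whose DE equations we take from \cite[Sec.~V]{MLG15}.
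In each case we assume that $\eps<\eps^*$ and $m+1>1/\Delta E(\eps)$ for the corresponding system of Section~\ref{SecDE}.
By Lemma~\ref{LemMono}, additional known bits near the ends of the chain can only lower the updates, so they do not affect the validity of \eqref{eq:sub}.

\subsection{Spatially Coupled Parallel Concatenated Codes}
The information bits of time $t$ are spread evenly over the encoders at times $t,\dots,t+m$.
The DE equations are
\begin{equation}\label{eq:SCPCC}
q_t=\frac{\eps}{w}\sum_{j=0}^m x^{(i)}_{t-j},\qquad
x_t^{(i+1)}=\frac1w\sum_{k=0}^m f_{\mathrm{s}}(q_{t+k},\eps).
\end{equation}
This is \eqref{eq:SC} for the system \eqref{eq:PCC}, so zero is the only fixed point.

\subsection{Spatially Coupled Serially Concatenated Codes}
The outer code bits of time $t$ are spread evenly over the inner encoders at times $t,\dots,t+m$, which gives
\[
q_t=\frac{\eps}{w}\sum_{j=0}^m g\big(x^{(i)}_{t-j}\big),\quad
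x_t^{(i+1)}=\frac{\eps}{w}\sum_{k=0}^m f_{\mathrm{I,s}}(q_{t+k},\eps).
\]
This is \eqref{eq:SC} for the system \eqref{eq:SCC}, and the same conclusion holds.

\subsection{Braided Convolutional Codes}
Here both information and parity bits are spread over $m+1$ time slots.
With $q_t$ as in \eqref{eq:SCPCC}, the recursion of \cite{MLG15} is
\[
x_t^{(i+1)}=\frac1w\sum_{k=0}^m f_{\mathrm{ave}}(q_{t+k},q_{t+k},q_{t+k}).
\]
This is \eqref{eq:SC} for the system \eqref{eq:BCC}, so again zero is the only fixed point.

\subsection{Convergence of Density Evolution}
The fixed point statements of \cite{MLG15} are now proved.
For completeness, we show that the iterates also tend to zero, which is the only place where continuity is needed.
Let $x_t=\limsup_i x_t^{(i)}$, for any initialization.
If $f(\cdot\,;\eps)$ and $g$ are continuous as well as nondecreasing, taking upper limits in \eqref{eq:SC} gives \eqref{eq:sub}.
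Under the conditions of Theorem~\ref{Thm}, it follows that $x_t^{(i)}\to0$ for all $t$.

For the three ensembles, all arguments of the transfer functions are at most $\eps<1$ after the first iteration, so continuity on $[0,\eps]^n$ suffices.
To verify it, let the encoder be realized, as usual, with the minimal number $2^\nu$ of states.
Such a realization is observable, so a path whose code bits vanish on $\nu$ consecutive sections is in the zero state there.
Suppose that a run of $\nu$ unerased sections occurs within $D$ sections on each side of a given bit.
A codeword as in the proof of Lemma~\ref{LemMono} can then be cut off at these two runs.
The probability that such a codeword exists with its path in the zero state outside this window is a polynomial in $p_1,\dots,p_n$.
It differs from the transfer function by at most the probability that a run is missing, which is at most $2\big(1-(1-\eps)^{n\nu}\big)^{\lfloor D/\nu\rfloor}$.
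Letting $D\to\infty$, we see that the transfer function is a uniform limit of polynomials on $[0,\eps]^n$, and hence continuous there.

\section{Conclusions}
For a terminated coupled scalar recursion with nondecreasing updates in $[0,1]$, we showed that the single system potential at the peak of any fixed point is at most $1/(m+1)$.
This inequality follows from a running maximum and two telescoping sums, and it rules out nonzero fixed points below the potential threshold as soon as $m+1>1/\Delta E(\eps)$.
To apply it to the turbo-like ensembles of \cite{MLG15} over the BEC, one only needs the fact that additional erasures never help a component decoder.
The running maximum relies on the total order of scalar messages, and we make no claim about vector recursions.

\end{document}
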